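\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\theproposition}{S\arabic{proposition}}

\newcommand{\E}{\mathsf{E}}
\newcommand{\pr}{\mathsf{P}}
\newcommand{\Cov}{\mathop{\mathsf{Cov}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Normal}{\mathrm{N}}
\newcommand{\inP}{\xrightarrow{\mathrm{pr}}}
\newcommand{\inST}{\xrightarrow{\mathrm{st}}}
\newcommand{\lr}[2]{\langle\!\langle #1,#2\rangle\!\rangle}
\newcommand{\step}[1]{\par\medskip\noindent\textit{#1}}

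\title{\bf A short proof of the limit theory\\ for the self-normalized jump test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ma and Chan (2026) test for price jumps by dividing a jump estimator by the sample standard deviation of several lag-augmented multipower variations.
They show that the test statistic has a Student-$t$ null limit, gives a consistent test, and has a noncentral Student-$t$ limit under local alternatives.
Their proof relies on general limit theorems for discretized semimartingales.
This note gives a short proof of the same results that needs only classical stochastic calculus and the central limit theorem for $m$-dependent variables.
The bias caused by stochastic volatility is computed exactly from the heat equation, so the singular derivatives of the multipower functions never appear.
The covariance structure follows from a product identity, and a single deterministic inequality handles thresholding under all three hypotheses.
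Leverage, volatility jumps, infinitely many price jumps, and arbitrarily dependent random thresholds are all retained.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

Jump tests in the tradition of \citet{BNS} divide an estimator of the jump variation by a consistent estimator of its standard error.
To reduce the size distortion of such tests, \citet{MC} replace the standard error with a self-normalizer.
Their main result (Theorem~6 there) establishes validity, consistency, and the local power of the resulting test.
It rests on a joint stable limit with an explicit covariance matrix (Theorem~2 there).
We give a new proof of both theorems.

The original proof is the only one we know.
It imports a stable central limit theorem and two laws of large numbers from \citet[Thms.~11.2.1, 8.4.1, and~9.2.1]{JP}.
To apply them, it verifies their derivative conditions, constructs an adapted c\`adl\`ag version of the drift, converts their covariance functional into a sum of autocovariances, and tabulates the overlaps of shifted index sets.
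The imported central limit theorem is itself the deepest ingredient.
It extends the work of \citet{BGJPS}; see \citet{BGJS} for an exposition.
In this line of work, the error from freezing the volatility over a short window is treated by a Taylor expansion of the test function.
That step is long and delicate here, because $|z|^{2/n}$ has an unbounded derivative.

Our proof uses none of these three theorems, but it borrows several ideas.
Freezing the volatility and cancelling the leverage term by symmetry are taken from \citet{BGJPS}.
The drift is removed by a change of measure, as in \citet{MZ}.
The Taylor expansion is replaced by It\^o's formula for a solution of the heat equation.
This device is standard in the weak error analysis of Euler schemes \citep{TT,MP}, and it also gives the hedging error under misspecified volatility \citep{EJS}.
Our product identity is a two-factor case of the decomposition of \citet{H}, and the use of L\'evy's modulus of continuity for thresholding follows \citet{Man}.

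\subsection{Background}

We work on $(\Omega,\cF,(\cF_t)_{t\ge0},\pr)$ under the usual conditions.
Let $W$ be an $(\cF_t)$-Brownian motion and $\mathfrak p$ an $(\cF_t)$-Poisson random measure with compensator $\mathfrak q(\mathrm dt,\mathrm dz)=\mathrm dt\,\lambda(\mathrm dz)$, where $\lambda$ is $\sigma$-finite on a Polish space.
Integrals against these measures are denoted by $\star$.
We write $U_M\inST U$ \emph{in restriction to} $\Omega'\in\cF$ if
$\E\{\ind(\Omega')Yf(U_M)\}\to\E\{\ind(\Omega')Yf(U)\}$
for all bounded continuous $f$ and all bounded, or equivalently all integrable, $\cF$-measurable $Y$.
The limit $U$ may live on an extension of the space, and $\Omega'=\Omega$ unless stated otherwise.

\begin{assumption}[Price process]\label{ass:price}
The log-price is
\begin{equation}\label{eq:model}
y^*(t)=y^*(0)+\int_0^t\mu^y_s\dd s+\int_0^t\sigma_s\dd W_s
+\{\delta\ind(|\delta|\le1)\}\star(\mathfrak p-\mathfrak q)_t
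+\{\delta\ind(|\delta|>1)\}\star\mathfrak p_t .
\end{equation}
\begin{enumerate}[label=(\roman*)]
\item The drift $\mu^y$ is progressively measurable and locally bounded, and $\delta$ is predictable.
Along a localizing sequence of stopping times, $|\delta|\wedge1$ is bounded by deterministic functions in $L^2(\lambda)$.
\item The volatility $\sigma$ is a semimartingale with $\inf_{t\le1}\sigma_t>0$ almost surely.
\item Put $\mu^\delta_t=\int\delta(t,z)\ind\{|\delta(t,z)|\le1\}\lambda(\mathrm dz)$ when this converges absolutely, and $\mu_t^\delta=0$ otherwise.
Put $\Lambda_t=\ind(\delta\ne0)\star\mathfrak q_t$ and $\varrho=\inf\{t:\Lambda_t=\infty\}$.
Almost surely, $\mu^y-\mu^\delta$ is essentially bounded on $[0,\varrho\wedge1]$.
\end{enumerate}
\end{assumption}

Assumption~1 of \citet{MC} implies Assumption~\ref{ass:price}.
They require $\sigma$ to be an It\^o semimartingale with $\sigma_t>0$ and $\sigma_{t-}>0$, which gives (ii).
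They require $\mu^y-\mu^\delta$ to equal a c\`adl\`ag function almost everywhere on $[0,\varrho\wedge1]$, which gives (iii).

\subsection{Review of inference on $\theta$}

Let $\theta=\sum_{0<s\le1}\{\Delta y^*(s)\}^2$ and $v^{[r]}=\int_0^1\sigma_t^r\dd t$.
The null and alternative hypotheses are the events $\Omega_0=\{\theta=0\}$ and $\Omega_1=\{\theta>0\}$.
The data are the returns $y_i=y^*(i/M)-y^*((i-1)/M)$ for $i=1,\ldots,M$, and $M\to\infty$.
Throughout, $(Z_i)_{i\in\mathbb Z}$ are independent $\Normal(0,1)$ variables, $\mu_p=\E|Z_0|^p$, and $\|\cdot\|$ is the Euclidean norm.
The estimator of $\theta$ is built from a function $g:\R^{b+1}\to\R$, where $b\ge1$.

\begin{assumption}[Conditions on $g$]\label{ass:g}
The function $g$ is continuous, $g(az)=a^2g(z)$ for all $a\in\R$, and $\E g(Z_0,\ldots,Z_b)=1$.
Outside a nonempty finite union $B_g$ of affine hyperplanes, $g$ is continuously differentiable and, for some $C>0$, $p_g\ge0$, and $w_g\in(0,1]$,
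\begin{equation}\label{eq:grad}
\|\nabla g(z)\|\le C(1+\|z\|^{p_g})\{1+\operatorname{dist}(z,B_g)^{w_g-1}\}.
\end{equation}
Moreover, $\sigma_g^2:=\sum_{h}\Cov(\zeta^g_0,\zeta^g_h)>0$, where $\zeta^g_i=Z_i^2-g(Z_i,\ldots,Z_{i+b})$.
\end{assumption}

These conditions are implied by Assumption~2 of \citet{MC}.
The thresholds $\vartheta_{i,M}\in(0,\infty]$ are arbitrary random variables, subject to one or both of
\begin{gather}
\vartheta_{i,M}\ge\underline\xi\,\Theta_M,\qquad\text{where}\quad\Theta_M\to0\quad\text{and}\quad\frac{\log M}{M\Theta_M}\to0,\label{eq:lower}\\
\vartheta_{i,M}\le\overline\xi\,\Theta_M,\label{eq:upper}
\end{gather}
for deterministic positive $\Theta_M$, $\underline\xi$, and $\overline\xi$.
Writing $\chi_i=\ind(y_i^2\le\vartheta_{i,M})$, the jump estimator is
\begin{equation}\label{eq:theta}
\hat\theta_g=\sum_{i=1}^My_i^2-\sum_{i=1}^{M-b}g(y_i,\ldots,y_{i+b})\,\chi_i\cdots\chi_{i+b}.
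\end{equation}
The unthresholded statistics correspond to $\vartheta_{i,M}=\infty$, which satisfies \eqref{eq:lower}, so they need no separate treatment.

Sections~\ref{sec:lag} and~\ref{sec:test} state the joint limit and the properties of the test.
Section~\ref{sec:disc} comments on the scope of the argument.
Complete proofs are in the supplement that follows.

\section{Lag-augmented multipower variations}\label{sec:lag}

Fix $n\ge3$ and $\ell\ge2$, and let $L=b+\ell+1$ and $K=(n-1)L$.
For $k=b,\ldots,b+\ell-1$, \citet{MC} define
\begin{equation}\label{eq:Q}
Q_k=\mu_{2/n}^{-n}\sum_{i=0}^{M-K}\prod_{r\in\mathcal I_k}|y_{i+r}|^{2/n}\chi_{i+r},
\qquad
\mathcal I_k=\{1\}\cup\{k+2+jL:0\le j\le n-2\}.
\end{equation}
Let $\Q=(Q_b,\ldots,Q_{b+\ell-1})^\T$ and $J_\ell=(1,\ldots,1)^\T\in\R^\ell$.
With $\eta=\mu_{4/n}/\mu_{2/n}^2>1$, put
\begin{gather*}
\lambda_\perp=(\eta-1)(\eta^{n-1}-1),\qquad
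C_{g,n}=\frac{n}{\mu_{2/n}}\sum_{q=0}^{b}\E(\zeta_0^g|Z_q|^{2/n}),\\
\gamma_n=\eta^{n-1}+2\sum_{j=2}^{n-2}\eta^j+(2n+1)\eta+4(1-n).
\end{gather*}
Let $\cZ=(\cZ_0,\cZ_\Q^\T)^\T$ be a centered Gaussian vector, independent of $\cF$, with covariance
\begin{equation}\label{eq:Sigma}
\Sigma=\begin{pmatrix}\sigma_g^2&C_{g,n}J_\ell^\T\\
C_{g,n}J_\ell&\lambda_\perp I_\ell+\gamma_nJ_\ell J_\ell^\T\end{pmatrix}.
\end{equation}

\begin{assumption}[Local alternative]\label{ass:local}
The returns are computed from
\[
y_M^*(t)=y^c(t)+M^{-1/4}\sum_{q=1}^{N_{\rm loc}}\kappa_q\ind(T_q\le t),
\]
where $y^c$ satisfies Assumption~\ref{ass:price} with $\delta\equiv0$.
The number $N_{\rm loc}\ge1$ and the sizes $\kappa_q\ne0$ are constants, and the $T_q$ are almost surely distinct $\cF$-measurable points of $(0,1)$.
Conditions \eqref{eq:lower}--\eqref{eq:upper} hold with $\Theta_M=c_\vartheta^2M^{-2\varpi}$, where $c_\vartheta>0$ and $1/4<\varpi<1/2$.
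\end{assumption}

\begin{theorem}[Joint limits]\label{thm:joint}
Suppose Assumption~\ref{ass:g} holds.
\begin{enumerate}[label=(\roman*)]
\item (Null) Under Assumption~\ref{ass:price} and \eqref{eq:lower}, in restriction to $\Omega_0$ and with $\varphi=0$,
\begin{equation}\label{eq:joint}
M^{1/2}\begin{pmatrix}\hat\theta_g\\ \Q-v^{[2]}J_\ell\end{pmatrix}
\inST\begin{pmatrix}\varphi\\0\end{pmatrix}+(v^{[4]})^{1/2}\cZ .
\end{equation}
\item (Local alternative) Under Assumption~\ref{ass:local}, \eqref{eq:joint} holds with $\varphi=\sum_q\kappa_q^2$.
\item (Fixed alternative) Under Assumption~\ref{ass:price} and \eqref{eq:lower}--\eqref{eq:upper}, $\hat\theta_g\inP\theta$ and $\Q\inP v^{[2]}J_\ell$.
\end{enumerate}
\end{theorem}

Part (i) is Theorem~2 of \citet{MC}.
The form of $\Sigma$ has a simple source.
For Gaussian returns, a summand of $Q_k$ is a product $aP$ of its first factor and its other $n-1$ factors, each normalized to have mean one.
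In the identity $aP=(a+P-1)+(a-1)(P-1)$, the first term sums to the same quantity for every $k$, apart from end effects.
The second term is white noise, and its variance is $\lambda_\perp$; see Lemma~\ref{lem:cov}.

\section{Difference-based self-normalizers}\label{sec:test}

Let $\Pi$ be an orthogonal projection on $\R^\ell$ of rank $\nu\ge1$ with $\Pi J_\ell=0$, and set
\[
\hat V=\frac{\|\Pi\Q\|}{(\nu\lambda_\perp)^{1/2}},\qquad T=\frac{\hat\theta_g}{\sigma_g\hat V}.
\]
If $\hat V=0$, then $T$ is $+\infty$ for $\hat\theta_g>0$ and $-\infty$ otherwise.
Both tests of \citet{MC} have this form.
Their main statistic $T^{(n),\mathrm{tr}}_{\ell,*}(g)$ corresponds to $\Pi=I_\ell-\ell^{-1}J_\ell J_\ell^\T$ and $\nu=\ell-1$, in which case $\lambda_\perp\hat V^2$ is the sample variance of the $Q_k$.
For even $\ell$, their pairwise statistic $T^{(n),\mathrm{tr}}_{\ell}(g)$ corresponds to $\nu=\ell/2$ and the projection onto the span of the vectors $e_{2j-1}-e_{2j}$, where $e_1,e_2,\ldots$ denote the standard basis vectors.

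Let $t_\nu[a]$ denote $(Z+a)/(\mathcal W/\nu)^{1/2}$, where $Z\sim\Normal(0,1)$ and $\mathcal W\sim\chi^2_\nu$ are independent of each other and jointly independent of $\cF$.
Write $t_\nu=t_\nu[0]$, let $t_{\nu,\alpha}$ be its upper $\alpha$ quantile, and put $\beta_{\nu,\alpha}(a)=\pr(t_\nu[a]>t_{\nu,\alpha})$ for $a\in\R$.

\begin{theorem}[Properties of $T$]\label{thm:main}
Suppose Assumption~\ref{ass:g} holds, and let $\alpha\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item (Validity) Under Assumption~\ref{ass:price} and \eqref{eq:lower}, $T\inST t_\nu$ in restriction to $\Omega_0$.
If $\pr(\Omega_0)>0$, then $\pr(T>t_{\nu,\alpha}\mid\Omega_0)\to\alpha$.
\item (Consistency) Under Assumption~\ref{ass:price} and \eqref{eq:lower}--\eqref{eq:upper}, if $\pr(\Omega_1)>0$, then $\pr(T>t_{\nu,\alpha}\mid\Omega_1)\to1$.
\item (Local distribution) Under Assumption~\ref{ass:local}, $T\inST t_\nu[\lambda_J]$, where $\lambda_J=\varphi/\{\sigma_g(v^{[4]})^{1/2}\}$ and $\varphi=\sum_q\kappa_q^2$.
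\item (Local power) Under Assumption~\ref{ass:local}, $\pr(T>t_{\nu,\alpha})\to\E\{\beta_{\nu,\alpha}(\lambda_J)\}$.
\end{enumerate}
\end{theorem}

The two choices of $\Pi$ above give Theorems~6 and~4 of \citet{MC}, respectively.

\section{Discussion}\label{sec:disc}

The tests and their limit laws are due to \citet{MC}; our contribution is the proof.
It shows that four of their conditions can be dropped: the bound on the increments of $\nabla g$, the It\^o structure of $\sigma$, the c\`adl\`ag property of the drift, and the power form of $\Theta_M$ in the consistency statement.
The first three are hypotheses of the general central limit theorem that we bypass.
Once the test function is smoothed by the heat kernel, H\"older continuity is all that the bias calculation requires.
We have not revisited their extension to microstructure noise or their rule for choosing $\ell$.

\setcounter{section}{0}
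\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\section*{Supplementary Material}

\section{Theory and proofs}

We use textbook stochastic calculus \citep{RY,JS} and the following theorem of \citet{HR}, extended to vectors by the Cram\'er--Wold device.
If $(\zeta_i)$ is centered, stationary, and $m$-dependent with finite third moments, then $M^{-1/2}\sum_{i=1}^M\zeta_i$ converges in law to $\Normal(0,\sum_{h\in\mathbb Z}\Cov(\zeta_0,\zeta_h))$.
The constant $C$ may change between occurrences, but it never depends on $M$, $i$, or $s$.

\subsection{Preliminaries}

Call $F:\R^K\to\R^d$ \emph{admissible} if $F(az)=a^2F(z)$ for all $a\in\R$ and $F$ is H\"older continuous on the unit ball, with some exponent $w\in(0,1]$.
Such an $F$ is even, and scaling gives
\begin{equation}\label{eq:holder}
\|F(z)-F(z')\|\le C\|z-z'\|^w(\|z\|+\|z'\|)^{2-w},\qquad \|F(z)\|\le C\|z\|^2.
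\end{equation}
For $x\in\R^M$, define
\begin{gather*}
S_M(F,x)=\sum_{i=0}^{M-K}F(x_{i+1},\ldots,x_{i+K}),\qquad m_F=\E F(Z_1,\ldots,Z_K),\\
\Sigma_F=\sum_{h\in\mathbb Z}\Cov\{F(Z_1,\ldots,Z_K),F(Z_{h+1},\ldots,Z_{h+K})\}.
\end{gather*}
The function relevant to Theorem~\ref{thm:joint} is
\[
F^*(z)=\bigl(z_1^2-g(z_1,\ldots,z_{b+1}),F_b(z),\ldots,F_{b+\ell-1}(z)\bigr)^\T,
\qquad F_k(z)=\mu_{2/n}^{-n}\prod_{r\in\mathcal I_k}|z_r|^{2/n},
\]
for which $m_{F^*}=(0,J_\ell^\T)^\T$.

\begin{lemma}[Admissibility]\label{lem:adm}
Under Assumption~\ref{ass:g}, the functions $g$, $F_k$, and $F^*$ are admissible.
\end{lemma}

\begin{proof}
Only the H\"older continuity of $g$ needs an argument.
Choose a basis of $\R^{b+1}$ with no vector parallel to a hyperplane of $B_g$.
A line $t\mapsto z+tv$ in a basis direction $v$ meets the $j$th hyperplane at a single parameter $s_j$, and its distance to that hyperplane is a fixed positive multiple of $|t-s_j|$.
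On bounded sets, \eqref{eq:grad} therefore gives $|\partial_tg(z+tv)|\le C(1+\sum_j|t-s_j|^{w_g-1})$.
Since $g$ is continuous, it changes by at most $C(h+h^{w_g})$ over a parameter interval of length $h$.
Any two points $z,z'$ of the unit ball are joined by $b+1$ such segments with $h\le C\|z-z'\|$.
\end{proof}

The next lemma is the compensation step in \citet[Lemma~S4]{MC}, where it is attributed to \citet{JP}.
The remainder of their construction is not needed.

\begin{lemma}[The price on $\Omega_0$]\label{lem:null}
Under Assumption~\ref{ass:price}, the process $\mu=\mu^y-\mu^\delta$ is progressively measurable, and almost surely on $\Omega_0$,
\begin{equation}\label{eq:cont}
\operatorname*{ess\,sup}_{t\le1}|\mu_t|<\infty,\qquad
y^*(t)=y^*(0)+\int_0^t\mu_s\dd s+\int_0^t\sigma_s\dd W_s\quad(t\le1).
\end{equation}
\end{lemma}

\begin{proof}
The process $\mu^\delta$ is predictable by Fubini's theorem.
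Let $\tau=1\wedge\inf\{t>0:\Delta y^*(t)\ne0\}$.
The variable $\ind(\delta\ne0)\star\mathfrak p_\tau$ counts the jumps of $y^*$ in $(0,\tau]$, so it is at most one.
The compensation formula then gives $\E\Lambda_\tau\le1$.
Hence $\delta\ind(|\delta|\le1)$ is $\mathfrak q$-integrable on $[0,\tau]$, and there the compensated integral in \eqref{eq:model} is the difference of its $\mathfrak p$- and $\mathfrak q$-integrals.
On $\Omega_0$ we have $\tau=1$ and both $\mathfrak p$-integrals vanish, which gives the representation.
On $\Omega_0$ we also have $\Lambda_1<\infty$, so $\varrho\ge1$ and Assumption~\ref{ass:price}(iii) bounds $\mu$.
\end{proof}

The process $\int\sigma\dd W$ is a Brownian motion run at the pathwise Lipschitz clock $\int\sigma^2\dd t$.
By L\'evy's modulus of continuity, the return vector $x$ of any process of the form \eqref{eq:cont} satisfies
\begin{equation}\label{eq:levy}
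\|x\|_\infty^2=O(M^{-1}\log M)\qquad\text{almost surely on the event where \eqref{eq:cont} holds.}
\end{equation}

\subsection{Joint stable limits}

\subsubsection{A stable central limit theorem for admissible functions}

\begin{proposition}[Stable CLT]\label{prop:clt}
Let $\sigma$ satisfy Assumption~\ref{ass:price}(ii), let $\mu$ be progressively measurable, and let $y=(y_1,\ldots,y_M)$ be the returns of a process that satisfies \eqref{eq:cont} on an event $\Omega'\in\cF$.
For every admissible $F$, in restriction to $\Omega'$,
\[
M^{1/2}\{S_M(F,y)-m_Fv^{[2]}\}\inST(v^{[4]})^{1/2}\cZ_F,
\]
where $\cZ_F\sim\Normal(0,\Sigma_F)$ is independent of $\cF$.
\end{proposition}

\begin{proof}
\textit{Step 1: localization.}
Write $c=\sigma^2$.
We claim that it suffices to treat the case
\begin{equation}\label{eq:bdd}
\Omega'=\Omega,\qquad\mu=0,\qquad C^{-1}\le\sigma\le C,\qquad c=c_0+A+N,
\end{equation}
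where $A$ is adapted with total variation at most $C$ and $N$ is a bounded martingale.

Replace $\mu$ by $\mu'=\mu\ind(|\mu|\le m)$ and $\sigma$ by $\sigma'=\phi(\sigma)$, where $\phi:\R\to[1/(2m),2m]$ is smooth and equals the identity on $[1/m,m]$.
By Girsanov's theorem, $W'=W+\int\mu'/\sigma'\dd t$ is a Brownian motion on $[0,1]$ under an equivalent measure $\pr'$, and $\int\mu'\dd t+\int\sigma'\dd W=\int\sigma'\dd W'$.
Under $\pr'$, the process $\sigma'^2$ is still a bounded semimartingale.
Its canonical finite-variation and local-martingale parts $A$ and $N$ thus have bounded jumps \citep[Lemma~I.4.24]{JS}.
Stop $\sigma'$ when $|N|$ or the variation of $A$ first exceeds $m'$.
With the stopped volatility, $\int\sigma'\dd W'$ satisfies \eqref{eq:bdd} under $\pr'$.

Given $\varepsilon>0$, take $m$ and then $m'$ large.
The new returns and volatility then agree with the original ones on an event $\Omega''\subset\Omega'$ with $\pr(\Omega'\setminus\Omega'')<\varepsilon$.
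Stable convergence under $\pr'$, tested against $\ind(\Omega'')Y\,\mathrm d\pr/\mathrm d\pr'$, is the assertion in restriction to $\Omega''$.
Letting $\varepsilon\to0$ proves the claim.
We assume \eqref{eq:bdd} from now on.

\step{Step 2: freezing the volatility.}
Write $t_s=s/M$ for real $s$ and $\E_i=\E(\cdot\mid\cF_{t_i})$.
Sums over $i$ run from $0$ to $M-K$.
For $s\in[0,K]$, define the $\R^K$-valued martingales
\[
X_i(s)=M^{1/2}\int_{t_i}^{t_{i+s}}e_{\lceil Mt-i\rceil}\frac{\sigma_t}{\sigma_{t_i}}\dd W_t,
\qquad
B_i(s)=M^{1/2}\int_{t_i}^{t_{i+s}}e_{\lceil Mt-i\rceil}\dd W_t .
\]
Only their $j$th coordinates move while $s\in[j-1,j]$.
At the terminal time,
\[
X_i(K)=\frac{M^{1/2}}{\sigma_{t_i}}(y_{i+1},\ldots,y_{i+K}),\qquad B_i(K)=(Z_{i+1},\ldots,Z_{i+K}),
\]
where in this proof $Z_i=M^{1/2}(W_{t_i}-W_{t_{i-1}})$.
The process $B_i$ is independent of $\cF_{t_i}$, and its law does not depend on $i$ or $M$.
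By the Burkholder--Davis--Gundy inequality, each moment of $X_i(s)$ and $B_i(s)$ is bounded uniformly in $i$, $s$, and $M$.

We record two facts.
First, for fixed $s$ and any continuous $H$ of polynomial growth,
\begin{equation}\label{eq:close}
M^{-1}\sum_i\E\|H(X_i(s))-H(B_i(s))\|^2\to0 .
\end{equation}
For $H(z)=z$, It\^o's isometry bounds the left side by $C\,\E\int_0^1\sup_{|t'-t|\le K/M}(\sigma_{t'}-\sigma_t)^2\dd t$, with $t'\in[0,1]$.
This tends to zero because $\sigma$ is bounded and c\`adl\`ag.
The general case follows from the moment bounds and the uniform continuity of $H$ on balls.
Second, if each $U_i$ is $\cF_{t_{i+K}}$-measurable, then
\begin{equation}\label{eq:orth}
\E\Bigl\|\sum_i(U_i-\E_iU_i)\Bigr\|^2\le K\sum_i\E\|U_i\|^2,
\end{equation}
because the summands in each residue class modulo $K$ are orthogonal.

Put $\zeta_i=F(B_i(K))-m_F$, $D_i=c_{t_i}\{F(X_i(K))-F(B_i(K))\}$, and $G_M(c)=M^{-1/2}\sum_ic_{t_i}\zeta_i$.
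By homogeneity,
\begin{align*}
M^{1/2}\{S_M(F,y)-m_Fv^{[2]}\}
&=G_M(c)+M^{-1/2}\sum_i\E_iD_i\\
&\quad+M^{-1/2}\sum_i(D_i-\E_iD_i)+M^{1/2}m_F\Bigl(\frac1M\sum_ic_{t_i}-v^{[2]}\Bigr).
\end{align*}
The third term vanishes in $L^2$ by \eqref{eq:orth} and \eqref{eq:close}.
So does the fourth, since $c$ is bounded and
$v^{[2]}-M^{-1}\sum_{i=0}^{M-1}c_{t_i}=\int_0^1(t_{\lceil Mt\rceil}-t)\dd c_t$
has $L^2$ norm at most $C/M$.
It remains to find the limit of $G_M(c)$ and to show that the bias $M^{-1/2}\sum_i\E_iD_i$ is negligible.

\step{Step 3: the Brownian term.}
Let $R_M(t)=M^{-1/2}\sum_{i:t_i<t}\zeta_i$.
The sequence $(\zeta_i,Z_{i+1})$ is stationary and $K$-dependent, and $\Cov(\zeta_i,Z_j)=0$ for all $i,j$ because $F$ is even.
Its sums over disjoint time intervals become independent once $K$ terms are deleted from each.
By the Hoeffding--Robbins theorem, the finite-dimensional laws of $(R_M,W)$ therefore converge to those of $(R,W)$, where $R$ is a Brownian motion with covariance $\Sigma_F$ that is independent of $\cF$.

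Let $f$ be a bounded continuous function of finitely many values of a path.
We have shown that $\E\{Yf(R_M)\}\to\E Y\,\E f(R)$ when $Y$ is such a function of $W$.
By density, this extends to all integrable $\sigma(W)$-measurable $Y$.
By conditioning on $W$, it extends to all integrable $Y$.
Thus the finite-dimensional convergence of $R_M$ to $R$ is stable.
For the step process $c^{(p)}_t=c_{\lfloor pt\rfloor/p}$, it gives
\[
G_M(c^{(p)})\inST\sum_{j=0}^{p-1}c_{j/p}\Bigl\{R\Bigl(\frac{j+1}p\Bigr)-R\Bigl(\frac jp\Bigr)\Bigr\}.
\]
Given $\cF$, the limit is centered Gaussian with covariance $\Sigma_F\int_0^1(c_t^{(p)})^2\dd t$, which tends to $\Sigma_Fv^{[4]}$ as $p\to\infty$.
Moreover, \eqref{eq:orth} and the convergence of Riemann sums give
\[
\limsup_{M\to\infty}\E\|G_M(c)-G_M(c^{(p)})\|^2\le C\,\E\int_0^1(c_t-c^{(p)}_t)^2\dd t\to0\qquad(p\to\infty).
\]
Hence $G_M(c)\inST(v^{[4]})^{1/2}\cZ_F$.

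\step{Step 4: an exact formula for the bias.}
We may take $F$ to be real-valued.
Let
\[
u(s,z)=\E F\{z+B_0(K)-B_0(s)\},\qquad(s,z)\in[0,K]\times\R^K.
\]
This function is continuous and of quadratic growth, with $u(0,0)=m_F$ and $u(K,\cdot)=F$.
For $s\in[j-1,j)$, write $B_0(K)-B_0(s)=(j-s)^{1/2}Ze_j+Z'$, where $Z\sim\Normal(0,1)$ is independent of $Z'=B_0(K)-B_0(j)$.
Thus $u$ is a convolution with the heat kernel in $z_j$.
It is smooth in $(s,z_j)$ and satisfies $\partial_su=-H_s$, where $H_s(z):=\frac12\partial_j^2u(s,z)$.
Differentiating the kernel and using $\E(Z^2-1)=0$, we obtain
\[
H_s(z)=\frac1{2(j-s)}\,\E\Bigl[(Z^2-1)\bigl\{F(z+Z'+(j-s)^{1/2}Ze_j)-F(z+Z')\bigr\}\Bigr].
\]
So $H_s$ is continuous and even, and for non-integer $s$, \eqref{eq:holder} gives
\begin{equation}\label{eq:H}
|H_s(z)|\le C\psi(s)(1+\|z\|^2),\qquad\psi(s)=(\lceil s\rceil-s)^{w/2-1},\qquad\int_0^K\psi(s)\dd s<\infty .
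\end{equation}

On $[j-1,j)$, the $j$th coordinate of $X_i$ has quadratic variation $(c_{t_{i+s}}/c_{t_i})\dd s$, while the others are $\cF_{t_{i+j-1}}$-measurable parameters.
It\^o's formula yields
\[
\mathrm du(s,X_i(s))=\partial_ju(s,X_i(s))\,e_j^\T\mathrm dX_i(s)+\Bigl(\frac{c_{t_{i+s}}}{c_{t_i}}-1\Bigr)H_s(X_i(s))\dd s .
\]
On $[j-1,j-\varepsilon]$, the derivative $\partial_ju$ has quadratic growth uniformly in $s$, so the stochastic integral is a martingale.
Take $\E_i$, let $\varepsilon\downarrow0$ using \eqref{eq:H} and the moment bounds, and add over $j=1,\ldots,K$.
Writing $\Delta_i^sU=U_{t_{i+s}}-U_{t_i}$ for a process $U$, we arrive at
\begin{equation}\label{eq:bias}
\E_iD_i=c_{t_i}\{\E_iF(X_i(K))-m_F\}=\int_0^K\E_i\{\Delta_i^sc\;H_s(X_i(s))\}\dd s .
\end{equation}

\step{Step 5: the bias is negligible.}
By \eqref{eq:bias}, $M^{-1/2}\sum_i\E|\E_iD_i|\le\int_0^K\Psi_M(s)\dd s$, where
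\[
\Psi_M(s)=M^{-1/2}\sum_i\E\bigl|\E_i\{\Delta_i^sc\;H_s(X_i(s))\}\bigr|.
\]
Each time point lies in at most $K$ of the windows $(t_i,t_{i+s}]$, so \eqref{eq:bdd} gives $\sum_i\E(\Delta_i^sc)^2\le C$.
The Cauchy--Schwarz inequality and \eqref{eq:H} then give $\Psi_M(s)\le C\psi(s)$.
By dominated convergence, it suffices to show that $\Psi_M(s)\to0$ for each fixed non-integer $s$.

By Cauchy--Schwarz and \eqref{eq:close}, we may replace $H_s(X_i(s))$ by $H_s(B_i(s))$.
Put $Y_i=H_s(B_i(s))/\psi(s)$, so that $\E Y_i^4\le C$.
Take the Kunita--Watanabe decomposition $N=\int h\dd W+N^\perp$, where $\E\int_0^1h_t^2\dd t<\infty$ and $N^\perp$ is a square-integrable martingale orthogonal to $W$.
We treat the three parts of $c$ in turn.
\begin{enumerate}[label=(\alph*)]
\item The part $A$ contributes at most $M^{-1/2}\E(\max_i|Y_i|\sum_i|\Delta_i^sA|)\le CM^{-1/2}M^{1/4}\to0$.
\item The part $N^\perp$ contributes nothing.
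By It\^o's representation theorem, $Y_i$ is a constant plus a stochastic integral against $W$ over $(t_i,t_{i+s}]$, so $\E_i(Y_i\Delta_i^sN^\perp)=0$.
\item Since $H_s$ is even, reversing the sign of the Brownian increments after $t_i$ shows that $\E_i(Y_i\Delta_i^sW)=0$.
For any bounded continuous adapted $h'$, we may therefore subtract $h'_{t_i}$ from the integrand $h$ in the $i$th term.
The part $\int h\dd W$ then contributes at most
\[
C\Bigl\{\sum_i\E\int_{t_i}^{t_{i+K}}(h_t-h'_{t_i})^2\dd t\Bigr\}^{1/2}
\longrightarrow C\Bigl\{K\,\E\int_0^1(h_t-h'_t)^2\dd t\Bigr\}^{1/2}.
\]
The limit can be made arbitrarily small, as such $h'$ are dense among the square-integrable predictable processes.
\end{enumerate}
Thus $\Psi_M(s)\to0$, and the proposition follows.
\end{proof}

\subsubsection{The covariance matrix}

\begin{lemma}[Common term plus white noise]\label{lem:cov}
Under Assumption~\ref{ass:g}, $\Sigma_{F^*}$ equals the matrix $\Sigma$ in \eqref{eq:Sigma}.
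\end{lemma}

\begin{proof}
For jointly stationary, finitely dependent sequences, write $\lr UV=\sum_h\Cov(U_0,V_h)$.
This bilinear form is unchanged if either sequence is shifted in time or has a constant added.
Let $a_i=|Z_i|^{2/n}/\mu_{2/n}$ and $P_i=\prod_{j=0}^{n-2}a_{i+jL}$.
Both have mean one, and their variances are $\eta-1$ and $\eta^{n-1}-1$.
The coordinates of $F^*(Z_i,\ldots,Z_{i+K-1})$ are $\zeta^g_i$ and
\begin{equation}\label{eq:product}
a_iP_{i+k+1}=a_i+P_{i+k+1}-1+\epsilon_i^k,\qquad\epsilon_i^k:=(a_i-1)(P_{i+k+1}-1).
\end{equation}

The two factors of $\epsilon_i^k$ are centered, and they depend on the $Z_j$ indexed by the disjoint sets $\{i\}$ and $\{i+k+1+jL:0\le j\le n-2\}$.
So $\epsilon_i^k$ has variance $\lambda_\perp$, and it is uncorrelated with any function of the $Z_j$ whose indices miss one of these two sets.
Since $b<k+1<L$, neither a run of $b+1$ consecutive integers nor a residue class modulo $L$ meets both sets.
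Hence $\epsilon_i^k$ is uncorrelated with every $\zeta_h^g$, $a_h$, and $P_h$.
Also, $\epsilon_{i'}^{k'}$ misses the first set if $i'>i$, and it misses the second set if $i'=i$ and $k'\ne k$.
The $\epsilon_i^k$ are therefore pairwise uncorrelated.

It follows from \eqref{eq:product} that $\Sigma_{F^*}$ has the form \eqref{eq:Sigma}, with $\lr{\zeta^g}{a+P}$ in place of $C_{g,n}$ and $\lr{a+P}{a+P}$ in place of $\gamma_n$.
Each $Z_q$ enters exactly $n-1$ of the $P_h$, and each $P_h$ involves at most one of $Z_0,\ldots,Z_b$.
Also, $P_0$ and $P_{jL}$ share $n-1-|j|$ factors for $|j|\le n-2$, and $P_0$ is independent of every other $P_h$.
Consequently,
\begin{align*}
\lr{\zeta^g}{a+P}&=n\sum_{q=0}^b\E(\zeta_0^ga_q)=C_{g,n},\\
\lr{a+P}{a+P}&=(2n-1)(\eta-1)+\sum_{|j|\le n-2}(\eta^{n-1-|j|}-1)=\gamma_n.\qedhere
\end{align*}
\end{proof}

\subsection{Asymptotic properties of the tests}

Let $y=(y_1,\ldots,y_M)$ be the observed returns, and let $\cB=\{i:y_i^2>\vartheta_{i,M}\}$.

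\begin{lemma}[Thresholding inequality]\label{lem:thr}
Under Assumption~\ref{ass:g}, there is $w\in(0,1]$ such that, for every $x\in\R^M$,
\[
\left\|\begin{pmatrix}\hat\theta_g\\\Q\end{pmatrix}-S_M(F^*,x)-\begin{pmatrix}\|y\|^2-\|x\|^2\\0\end{pmatrix}\right\|
\le C\rho^w(\rho+\|x\|)^{2-w}+C(1+|\cB|)\|x\|_\infty^2,
\]
where $\rho^2=\sum_{i\notin\cB}(y_i-x_i)^2$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:adm}, $g$ and the $F_k$ satisfy \eqref{eq:holder} with a common $w$.
Let $\bar y_i=y_i$ for $i\notin\cB$ and $\bar y_i=x_i$ for $i\in\cB$, so that $\|\bar y-x\|=\rho$.
Compare each thresholded summand in \eqref{eq:theta} and \eqref{eq:Q} with the unthresholded summand computed from $x$.
At most $K|\cB|$ summands of each sum are removed by thresholding, and each of them gives an error of at most $C\|x\|_\infty^2$.
A retained summand equals the unthresholded summand computed from $\bar y$.
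By \eqref{eq:holder} and H\"older's inequality, the retained summands give a total error of at most $C\|\bar y-x\|^w(\|\bar y\|+\|x\|)^{2-w}$.
Finally, $S_M(F^*,x)$ omits at most $K$ final terms of each of $\sum_ix_i^2$ and $\sum_ig(x_i,\ldots,x_{i+b})$, at a cost of at most $C\|x\|_\infty^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:joint}]
We apply Lemma~\ref{lem:thr} with three choices of $x$, each the return vector of a process of the form \eqref{eq:cont}.
In each case, \eqref{eq:levy} holds, and Proposition~\ref{prop:clt} with Lemmas~\ref{lem:adm} and~\ref{lem:cov} gives
\begin{equation}\label{eq:x}
M^{1/2}\{S_M(F^*,x)-(0,v^{[2]}J_\ell^\T)^\T\}\inST(v^{[4]})^{1/2}\cZ .
\end{equation}

\step{(Null)}
Take $x=y$ and work in restriction to $\Omega_0$, where Lemma~\ref{lem:null} applies.
Then $\rho=0$, and $\cB$ is eventually empty by \eqref{eq:levy} and \eqref{eq:lower}.
The bound in Lemma~\ref{lem:thr} is $O(M^{-1}\log M)$ almost surely on $\Omega_0$, so \eqref{eq:x} proves (i).

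\step{(Local alternative)}
Let $x$ be the returns of $y^c$, and put $i_q=\lceil MT_q\rceil$.
Almost surely, for large $M$, the $i_q$ are distinct, $y_{i_q}=x_{i_q}+M^{-1/4}\kappa_q$, and $y_i=x_i$ for all other $i$.
Since $\|x\|_\infty^2=o(\Theta_M)$ and $\Theta_M=o(M^{-1/2})$, the set $\cB$ eventually consists of the $i_q$.
Then $\rho=0$, and the bound in Lemma~\ref{lem:thr} is again $O(M^{-1}\log M)$.
Moreover,
\[
M^{1/2}(\|y\|^2-\|x\|^2)=\sum_q(\kappa_q^2+2\kappa_qM^{1/4}x_{i_q})\to\varphi\qquad\text{almost surely}.
\]
Together with \eqref{eq:x}, this proves (ii).

\step{(Fixed alternative)}
Let $x$ be the returns of $\int\sigma\dd W$.
The semimartingale $y^*-\int\sigma\dd W$ has no continuous martingale part, so its quadratic variation on $[0,1]$ is $\theta$.
Sums of squared increments converge in probability to the quadratic variation, and hence
\[
\|x\|^2\inP v^{[2]},\qquad\|y\|^2\inP v^{[2]}+\theta,\qquad\|y-x\|^2\inP\theta .
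\]
If $y^*$ jumps at time $t$ and $i=\lceil Mt\rceil$, then both $y_i$ and $y_i-x_i$ converge to $\Delta y^*(t)$, and $i\in\cB$ eventually by \eqref{eq:upper}.
Applying this to finitely many jumps at a time shows that $\liminf_M\sum_{i\in\cB}(y_i-x_i)^2\ge\theta$ almost surely.
Therefore
\[
0\le\rho^2=\|y-x\|^2-\sum_{i\in\cB}(y_i-x_i)^2\inP0 .
\]
In addition, $|\cB|\,\|x\|_\infty^2\le\|y\|^2\|x\|_\infty^2/(\underline\xi\Theta_M)\inP0$ by \eqref{eq:lower} and \eqref{eq:levy}.
So the bound in Lemma~\ref{lem:thr} vanishes in probability.
Since $\|y\|^2-\|x\|^2\inP\theta$, and \eqref{eq:x} implies $S_M(F^*,x)\inP(0,v^{[2]}J_\ell^\T)^\T$, part (iii) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Because $\Pi J_\ell=0$, \eqref{eq:Sigma} gives $\Cov(\Pi\cZ_\Q)=\lambda_\perp\Pi$ and $\Cov(\Pi\cZ_\Q,\cZ_0)=0$.
Hence $Z=\cZ_0/\sigma_g\sim\Normal(0,1)$ and $\mathcal W=\|\Pi\cZ_\Q\|^2/\lambda_\perp\sim\chi_\nu^2$ are independent, and they are jointly independent of $\cF$.
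As $\Pi\Q=\Pi(\Q-v^{[2]}J_\ell)$ and $v^{[4]}\mathcal W>0$ almost surely, \eqref{eq:joint} and the continuous mapping theorem give
\[
T\inST\frac{\varphi+(v^{[4]})^{1/2}\sigma_gZ}{\sigma_g(v^{[4]}\mathcal W/\nu)^{1/2}} .
\]
The limit is $t_\nu$ in case (i), where $\varphi=0$ and the convergence is in restriction to $\Omega_0$.
It is $t_\nu[\lambda_J]$ in case (iii).
Its conditional law given $\cF$ has no atoms, so the rejection probabilities converge as stated in (i) and (iv).

For (ii), the test rejects exactly when $\hat\theta_g-t_{\nu,\alpha}\sigma_g\hat V>0$, including when $\hat V=0$.
By Theorem~\ref{thm:joint}(iii), this quantity converges in probability to $\theta$, which is positive on $\Omega_1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Barndorff-Nielsen et~al.(2006a)]{BGJPS}
Barndorff-Nielsen, O.~E., Graversen, S.~E., Jacod, J., Podolskij, M., \& Shephard, N. (2006a).
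A central limit theorem for realised power and bipower variations of continuous semimartingales.
In \emph{From Stochastic Calculus to Mathematical Finance: The Shiryaev Festschrift} (pp.~33--68). Springer.

\bibitem[Barndorff-Nielsen et~al.(2006b)]{BGJS}
Barndorff-Nielsen, O.~E., Graversen, S.~E., Jacod, J., \& Shephard, N. (2006b).
Limit theorems for bipower variation in financial econometrics.
\emph{Econometric Theory}, 22, 677--719.

\bibitem[Barndorff-Nielsen and Shephard(2006)]{BNS}
Barndorff-Nielsen, O.~E., \& Shephard, N. (2006).
Econometrics of testing for jumps in financial economics using bipower variation.
\emph{Journal of Financial Econometrics}, 4, 1--30.

\bibitem[El~Karoui et~al.(1998)]{EJS}
El~Karoui, N., Jeanblanc-Picqu\'e, M., \& Shreve, S.~E. (1998).
Robustness of the Black and Scholes formula.
\emph{Mathematical Finance}, 8, 93--126.

\bibitem[Hoeffding(1948)]{H}
Hoeffding, W. (1948).
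A class of statistics with asymptotically normal distribution.
\emph{Annals of Mathematical Statistics}, 19, 293--325.

\bibitem[Hoeffding and Robbins(1948)]{HR}
Hoeffding, W., \& Robbins, H. (1948).
The central limit theorem for dependent random variables.
\emph{Duke Mathematical Journal}, 15, 773--780.

\bibitem[Jacod and Protter(2012)]{JP}
Jacod, J., \& Protter, P. (2012).
\emph{Discretization of Processes}. Springer.

\bibitem[Jacod and Shiryaev(2003)]{JS}
Jacod, J., \& Shiryaev, A.~N. (2003).
\emph{Limit Theorems for Stochastic Processes} (2nd ed.). Springer.

\bibitem[Ma and Chan(2026)]{MC}
Ma, T.~T., \& Chan, K.~W. (2026).
Self-normalized jump test for high-frequency data.
arXiv:2611.38967.

\bibitem[Mancini(2009)]{Man}
Mancini, C. (2009).
Non-parametric threshold estimation for models with stochastic diffusion coefficient and jumps.
\emph{Scandinavian Journal of Statistics}, 36, 270--296.

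\bibitem[Mikulevi\v{c}ius and Platen(1991)]{MP}
Mikulevi\v{c}ius, R., \& Platen, E. (1991).
Rate of convergence of the Euler approximation for diffusion processes.
\emph{Mathematische Nachrichten}, 151, 233--239.

\bibitem[Mykland and Zhang(2009)]{MZ}
Mykland, P.~A., \& Zhang, L. (2009).
Inference for continuous semimartingales observed at high frequency.
\emph{Econometrica}, 77, 1403--1445.

\bibitem[Revuz and Yor(1999)]{RY}
Revuz, D., \& Yor, M. (1999).
\emph{Continuous Martingales and Brownian Motion} (3rd ed.). Springer.

\bibitem[Talay and Tubaro(1990)]{TT}
Talay, D., \& Tubaro, L. (1990).
Expansion of the global error for numerical schemes solving stochastic differential equations.
\emph{Stochastic Analysis and Applications}, 8, 483--509.

\end{thebibliography}

\end{document}
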